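# How Far Ahead Must One Predict? Optimal Speed Scaling with Evolving Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Workload forecasts are revised all the time, and they get worse with their horizon. We determine how much of such a forecast is needed to save energy in online speed scaling. Let the power at speed $s$ be $s^\alpha$ with $\alpha\ge2$, and let each job be due $D$ steps after its release. A horizon of $\Theta(\alpha D/\sqrt\varepsilon)$ steps is necessary and sufficient for competitive ratio $1+\varepsilon$. The previous sufficient horizon was exponential in $\alpha$. Plain re-optimization, which has no parameter, attains the bound for all $\varepsilon$ simultaneously, and its dependence on the prediction error is optimal up to a factor $2^{O(\alpha)}$. We also find the exact base of the exponential in the optimal ratio for every amount of lookahead. Without lookahead, the ratio is $(1+1/\sqrt2)^\alpha$ up to a factor $O(\alpha)$. It was previously known only to lie between $\Omega((6/5)^\alpha)$ and $2^\alpha$.

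## 1 Introduction

A learning-augmented algorithm [12, 13] should be nearly optimal when its prediction is good and competitive when it is bad. Usually the prediction is given once and describes the entire input. A server that runs for months has no such prediction. It has a rolling forecast, which is reliable for the near future and of little use for the far future. Its operator needs to know how far this forecast must reach, which errors cost energy, and which algorithm should use it.

**Problem.** We study these questions for the Uniform Speed Scaling problem of Bamas, Maggiori, Rohwedder and Svensson [3]. It is the case of the model of Yao, Demers and Shenker [15] in which all jobs have windows of the same length $D$.

Given one prediction of the whole input, the algorithm of [3] has cost $(1+\varepsilon)\mathrm{OPT}+O(\alpha/\varepsilon)^\alpha\,\mathrm{err}$. Appendix D of [3] treats evolving predictions by cutting time into random blocks of length $(D/\varepsilon)\cdot O(\alpha/\varepsilon)^\alpha$, so the predictor must be accurate that far ahead. To our knowledge, this is still the best bound for evolving predictions.

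**Contributions.** Write the horizon as $H=kD$.

1. *The value of lookahead.* If the next $H$ workloads are predicted correctly, the optimal competitive ratio $R$ satisfies
$$\ln R=\Theta\Big(\min\Big\{\frac{\alpha}{k+1},\ \frac{\alpha^2}{(k+1)^2}\Big\}\Big).$$
This holds for all $\alpha\ge2$, $D\ge2$ and $H\ge0$, and also for arbitrary windows of length at most $D$ (Theorem 8).

2. *One algorithm for all horizons.* The algorithm Replan follows the optimal schedule for the latest forecast. It attains the bound above for every $k\ge1$ without knowing $k$, whatever is predicted beyond the horizon (Theorems 4 and 5). It is also exactly optimal when all predictions are correct. Thus the conflict between perfect consistency and robustness shown in [3] disappears when the near future is predicted correctly.

3. *Which errors matter.* For ratio $1+\varepsilon$, Replan charges an error made $h$ steps ahead with weight $\varepsilon\cdot O(\alpha/\sqrt\varepsilon)^\alpha/h$. Beyond $h=O(\alpha D/\sqrt\varepsilon)$ it charges nothing. These weights are optimal up to $2^{O(\alpha)}$ on every scale from $D$ to $\Theta(\alpha D/\sqrt\varepsilon)$ (Theorem 7). So the right discount is harmonic with a cutoff, rather than exponential as in [3].

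4. *The exact base.* For large $D$, the optimal ratio is $\rho_k^\alpha$ up to a factor $O(\alpha)$, where
$$\rho_k=1+\frac1{k+\sqrt{k^2+2k+2}}.$$
For the objective of maximum speed, the optimal ratio tends to exactly $\rho_k$ (Theorem 9). The case $k=0$ closes the exponential gap left in [3] for the purely online problem.

**Related work.** With arbitrary deadlines and no predictions, the BKP algorithm is $2(\alpha/(\alpha-1))^\alpha e^\alpha$-competitive [5], and $e^{\alpha-1}/\alpha$ is a lower bound [4]. Antoniadis et al. [1] and Balkanski et al. [2] extend [3] to other prediction models and objectives. In both works the prediction is given once. Running at a multiple of the largest visible density, as we do for Theorem 9, is an idea from [5, 7]. Zhao, Lin and Chen [19] study peak minimization under forecast uncertainty. Our description of schedules by cumulative curves is standard [17].

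Replan is model predictive control. In linear quadratic control and strongly convex online optimization, the influence of the distant future decays exponentially [9, 16, 18]. Our lower bounds show that this is false for speed scaling. Lemma 3 is a cost-difference argument of the kind used in [14, 18].

Averaging plans over shifted blocks is due to [10] and gives ratios $1+O(1/k)$ for problems with switching costs [10, 11]. For general deadlines we obtain $1/k^2$ by using smooth weights, an idea borrowed from the IMS localization formula [6].

## 2 Model and Preliminaries

**Problem definition.** At each integer time $i\in\{0,\dots,T-D\}$ a real workload $w_i\ge0$ is released, with deadline $i+D$. A schedule with speed $s(\tau)$ costs $\int s(\tau)^\alpha d\tau$. Throughout, $\alpha\ge2$. The length $D$ is an integer at least $2$, except in Section 3.1, where it may be any real $D\ge1$. We write ALG for the cost of the algorithm under discussion and OPT for the offline optimum.

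Jobs may be processed in order of release. Let $A(\tau)=\sum_{i\le\tau}w_i$ be the *arrival curve*, and let $S(\tau)=\int_0^\tau s$. A schedule is feasible exactly when $A(\tau-D)\le S(\tau)\le A(\tau)$ for all $\tau$. By continuity, the upper bound says that $S(v)\le A(v-1)$ at each integer $v$.

From any feasible state $(\tau,S)$ there is a unique optimal continuation $Y$, which is piecewise linear [15, 17]. It has the following property, because any other corner could be cut:

$(\ast)$ The speed of $Y$ increases only at integers $v$ with $Y(v)=A(v-1)$. It decreases only at times $u$ with $Y(u)=A(u-D)$.

We use the Hardy–Littlewood inequality [8]. For functions and for sequences, the one-sided maximal average has $L^\alpha$ norm at most $\alpha/(\alpha-1)$ times the original norm. Let $Mf(\tau)$ be the supremum of the averages of $f\ge0$ over intervals containing $\tau$. Since $(\alpha/(\alpha-1))^\alpha\le4$,
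$$\int (Mf)^\alpha\le8\int f^\alpha. \tag{1}$$

**Prediction model and error measure.** We use the evolving model of [3]. At each integer time $t$ the algorithm sees $w_t$ and receives predictions $w_i^{\rm pred}(t)\ge0$ for all $i>t$. The error at lead time $h$ is $\xi_{t,h}=w_{t+h}-w^{\rm pred}_{t+h}(t)$. For $1\le H\le\infty$ define
$$e_t(H)=\max_{1\le h\le H}\frac{|\xi_{t,1}+\dots+\xi_{t,h}|}{h},\qquad \mathrm{err}_H=\sum_te_t(H)^\alpha .$$
Errors of opposite sign can cancel in this measure. By Jensen's inequality,
$$\mathrm{err}_H\le\sum_t\sum_{h\le H}\frac{|\xi_{t,h}|^\alpha}{h}. \tag{2}$$
If the prediction is never revised, the Hardy–Littlewood inequality gives
$$\mathrm{err}_H\le4\,\mathrm{err},\qquad\text{where } \mathrm{err}=\|w-w^{\rm pred}\|_\alpha^\alpha \text{ is the measure of [3]}. \tag{3}$$

We speak of *lookahead $H$* if $\xi_{t,h}=0$ for all $h\le H$, the other predictions being arbitrary. Let $R_\alpha(D,H)$ be the best competitive ratio with lookahead $H$, and put $k=H/D$.

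Randomization does not help. The expected speed of a randomized algorithm is feasible and, by convexity, costs no more. So it suffices to prove lower bounds for deterministic algorithms.

## 3 Algorithm

### 3.1 A Consistent and Smooth Algorithm

> **Algorithm Replan.** At each integer time $t$, compute an optimal schedule for the unfinished work together with the jobs predicted at time $t$. Follow it during $[t,t+1)$.

The constraints during $[t,t+1]$ involve only released jobs, so Replan is feasible. Its speed is piecewise constant.

**Analysis.** Let $\sigma_A(\tau,S)$ be the initial speed of the optimal continuation from $(\tau,S)$ under the arrival curve $A$. Let $A_t$ be the curve formed by the true jobs up to time $t$ and the predicted jobs after $t$. For $\tau\in[t,t+1)$, Replan runs at speed $s(\tau)=\sigma_{A_t}(\tau,S(\tau))$.

We compare this with the *hindsight speed* $\sigma(\tau)=\sigma_A(\tau,S(\tau))$. We show that the two speeds are close, and that the excess energy is of second order in their difference.

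Call $u>\tau$ a *certificate for $\theta$* at $(\tau,S)$ if
$$A(u-D)\ge S+\theta(u-\tau),\qquad A(v-1)\ge S+\theta(v-\tau)\ \text{ for all integers } v\in(\tau,u).$$

**Lemma 1.** *For $\theta>0$, we have $\sigma_A(\tau,S)\ge\theta$ if and only if $\theta$ has a certificate.*

*Proof.* Let $Y$ be the optimal continuation. If it starts at speed at least $\theta$, let $u$ be the first time its speed falls below $\theta$. By $(\ast)$, $Y(u)=A(u-D)$, so $u$ is a certificate.

Conversely, suppose that $u$ is a certificate and $Y$ starts below speed $\theta$. Since $Y(u)\ge S+\theta(u-\tau)$, the speed first reaches at least $\theta$ at some $v\in(\tau,u)$. By $(\ast)$, $v$ is an integer and $A(v-1)=Y(v)<S+\theta(v-\tau)$. This contradicts the certificate. ∎

**Lemma 2.** *For all $H\ge1$ and $\tau\in[t,t+1)$,*
$$|s(\tau)-\sigma(\tau)|\le\frac DH\,s(\tau)+e_t(H).$$

*Proof.* Write $e=e_t(H)$ and $S=S(\tau)$. Let $A',A''$ be the curves $A,A_t$ in either order, and let $\sigma',\sigma''$ be their initial speeds at $(\tau,S)$. It suffices to show $\sigma'\le(1+D/H)\sigma''+e$. We may assume $\sigma'>e$.

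The curves agree up to time $t$. At time $t+h$ with $h\le H$, they differ by at most $eh$. Put $z=t+H+1$. Since $\tau<t+1$,
$$A''(x-1)\ge A'(x-1)-e(x-\tau),\qquad A''(x-D)\ge A'(x-D)-e(x-\tau)$$
for all $x\in(\tau,z]$. The second inequality uses $D\ge1$.

Let $u$ be a certificate for $\sigma'$ under $A'$. If $u\le z$, then $u$ is a certificate for $\sigma'-e$ under $A''$, and we are done.

If $u>z$, then $A''(v-1)\ge S+(\sigma'-e)(v-\tau)$ for all integers $v\in(\tau,z]$. Set
$$\theta=(\sigma'-e)\,\frac{z-\tau}{z+D-\tau}.$$
Then $A''(z-1)\ge S+\theta(z+D-\tau)$. As $A''$ is nondecreasing, $z+D$ is a certificate for $\theta$ under $A''$. Since $z-\tau>H$, we get $\sigma''\ge(\sigma'-e)/(1+D/H)$. ∎

Let $B(s,\sigma)=s^\alpha-\sigma^\alpha-\alpha\sigma^{\alpha-1}(s-\sigma)$. Taylor's theorem gives
$$B(s,\sigma)\le\tfrac{\alpha^2}2\max\{s,\sigma\}^{\alpha-2}(s-\sigma)^2. \tag{4}$$

**Lemma 3.** *If $g$ is piecewise constant and $B(s(\tau),\sigma(\tau))\le g(\tau)$ for all $\tau$, then $\mathrm{ALG}\le\mathrm{OPT}+\int g$.*

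*Proof.* Let $F(\tau)$ be the least cost of a feasible schedule that agrees with $s$ on $[0,\tau]$. Then $F$ is nondecreasing, $F(0)=\mathrm{OPT}$ and $F(T)=\mathrm{ALG}$.

The function $F$ is left-continuous. Indeed, minimizers for $\tau_n\uparrow\tau$ have a weak limit point in $L^\alpha$. This limit is feasible, agrees with $s$ on $[0,\tau]$, and costs at most $\lim F(\tau_n)$.

Now fix $\tau$ and write $s=s(\tau)$, $\sigma=\sigma(\tau)$. If no work is pending, then $s=\sigma=0$ and $F$ is constant just after $\tau$.

Otherwise $\sigma>0$, since $\tau+D$ is a certificate for some positive speed. Let $Y$ be the optimal continuation, and let $\tau+\ell$ be the next integer time or deadline after $\tau$. For small $h>0$, run at speed $s$ until $\tau+h$, move at constant speed to $(\tau+\ell,Y(\tau+\ell))$, and then follow $Y$. This is feasible because the constraints are constant on $[\tau,\tau+\ell)$. Hence
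$$F(\tau+h)-F(\tau)\le hs^\alpha+\frac{(\sigma\ell-sh)^\alpha}{(\ell-h)^{\alpha-1}}-\ell\sigma^\alpha=hB(s,\sigma)+O(h^2).$$
So $F$ is continuous and its upper right derivative is at most $g$ everywhere. Integrating over each piece of $g$ proves the claim. ∎

**Theorem 4.** *For every $0<\varepsilon\le1/2$ and every $H\ge3\alpha D/\sqrt\varepsilon$, Replan satisfies*
$$\mathrm{ALG}\le(1+\varepsilon)\,\mathrm{OPT}+\varepsilon\Big(\frac{3\alpha}{\sqrt\varepsilon}\Big)^{\alpha}\mathrm{err}_H .$$
*For $\alpha=2$ it also satisfies $\mathrm{ALG}\le\mathrm{OPT}+\big(\tfrac DH\sqrt{\mathrm{ALG}}+\sqrt{\mathrm{err}_H}\big)^2$ for all $1\le H\le\infty$.*

*Proof.* Let $\kappa=\sqrt\varepsilon/(3\alpha)$, so that $D/H\le\kappa$ and $\alpha\kappa\le1/4$. For $\tau\in[t,t+1)$ put $m=\max\{s(\tau),e_t(H)/\kappa\}$. Lemma 2 gives $|s-\sigma|\le2\kappa m$. By (4),
$$B(s,\sigma)\le2\alpha^2\kappa^2(1+2\kappa)^{\alpha-2}m^\alpha\le\frac{4\varepsilon}9\Big(s^\alpha+\frac{e_t(H)^\alpha}{\kappa^\alpha}\Big).$$
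Lemma 3 yields $(1-4\varepsilon/9)\,\mathrm{ALG}\le\mathrm{OPT}+(4\varepsilon/9)\kappa^{-\alpha}\mathrm{err}_H$, which implies the first bound.

For $\alpha=2$ we have $B(s,\sigma)=(s-\sigma)^2$. Apply Lemmas 2 and 3 and the triangle inequality in $L^2$. ∎

Replan depends on neither $\varepsilon$ nor $H$, so both may be chosen in hindsight. With lookahead $k\ge5\alpha$, its ratio is at most $1+9\alpha^2/k^2$. For $\alpha=2$ and a single prediction, (3) gives $\mathrm{ALG}\le\mathrm{OPT}+4\,\mathrm{err}$.

### 3.2 Robustification

If the near future is predicted correctly, Replan is robust as it stands.

**Theorem 5.** *With lookahead $H\ge1$, Replan is $8(1+2/k)^\alpha$-competitive.*

*Proof.* Let $y$ be the optimal offline speed. By (1), it suffices to show $s(\tau)\le(1+2/k)My(\tau)$. Let $\tau\in[t,t+1)$ and $\theta=s(\tau)>0$. Let $u$ be a certificate for $\theta$ under $A_t$.

If $u>t+H+1$, the condition at $v=t+H+1$ gives
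$$\theta H\le A(t+H)-S(\tau)\le A(\tau+H)-A(\tau-D)\le\int_{\tau-D}^{\tau+H+D}y,$$
as required.

Otherwise $u$ is also a certificate under $A$. Let $a\ge0$ be the earliest time such that $s\ge\theta$ on $[a,\tau]$. Then $u$ is a certificate for $\theta$ at $(a,S(a))$ as well. There are two cases.

- If $u-a\ge H$, then $\theta(u-a)\le A(u-D)-A(a-D)\le\int_{a-D}^uy$. Hence $\theta\le(1+1/k)My(\tau)$.
- If $u-a<H$, we claim that $a$ is an integer with $S(a)=A(a-1)$. This is clear for $a=0$. For $a>0$, the plan made at time $\lceil a\rceil-1$ knew all jobs involved in the certificate. By Lemma 1, its speed is at least $\theta$ just after $a$. Its speed is below $\theta$ just before $a$, so $(\ast)$ proves the claim. Therefore $\theta(u-a)\le A(u-D)-A(a-1)\le\int_a^uy$, and $\theta\le My(\tau)$. ∎

When no prediction can be trusted, we use two results of [3, Claim 3 and Theorem 7]:

- Replacing $D$ by $(1-\delta)D$ multiplies the optimum by at most $(1-\delta)^{1-\alpha}$.
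- A schedule of cost $C$ for the shortened windows can be converted online into a schedule for the original windows of cost at most $\min\{C,(2/\delta)^\alpha\mathrm{OPT}\}$.

Apply the conversion to Replan on the shortened windows, with $\delta=\varepsilon/(2\alpha)$. Theorem 4 then gives the following.

**Corollary 6.** *For $0<\varepsilon\le1/2$ and $H=\lceil3\alpha D/\sqrt\varepsilon\rceil$, there is a deterministic algorithm of cost at most*
$$\min\Big\{(1+\varepsilon)^2\,\mathrm{OPT}+\varepsilon\big(3\alpha/\sqrt\varepsilon\big)^\alpha\mathrm{err}_H,\ \ (4\alpha/\varepsilon)^\alpha\,\mathrm{OPT}\Big\}.$$

This keeps the robustness of [3]. By (3), it improves the error coefficient of [3] from $O(\alpha/\varepsilon)^\alpha$ to $\varepsilon\cdot O(\alpha/\sqrt\varepsilon)^\alpha$, even for a single prediction.

### 3.3 Optimality of the Algorithm

By (2), Theorem 4 charges lead time $h\le\lceil3\alpha D/\sqrt\varepsilon\rceil$ with weight $\varepsilon(3\alpha/\sqrt\varepsilon)^\alpha/h$. So each range $\ell<h<5\ell$ has total weight at most $2\varepsilon(3\alpha/\sqrt\varepsilon)^\alpha$. The next theorem shows that this is essentially necessary. Both theorems below are proved in Appendix B.

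**Theorem 7.** *Suppose that an algorithm always has cost at most $(1+\varepsilon)\mathrm{OPT}+\sum_{t,h}\omega_h|\xi_{t,h}|^\alpha$, where $\omega_h\ge0$. Then for every integer $\ell$ with $D\le\ell\le\alpha D/(96\sqrt\varepsilon)$,*
$$\sum_{\ell<h<5\ell}\omega_h\ \ge\ \varepsilon\Big(\frac{\alpha}{64\sqrt\varepsilon}\Big)^{\alpha}.$$
*If $\sqrt\varepsilon\le\alpha/96$, the same lower bound holds for the coefficient of $\mathrm{err}$ in the single-prediction model.*

The discounted error of [3] is $\sum_{t,h}\lambda^h|\xi_{t,h}|^\alpha$, with $0<\lambda<1$. For small $\varepsilon$, Theorems 4 and 7 show that the power of $1/\lambda$ in its best coefficient is $\Theta(\alpha D/\sqrt\varepsilon)$.

**Theorem 8.** *For all $\alpha\ge2$, $D\ge2$ and $H\ge0$,*
$$\ln R_\alpha(D,H)=\Theta\Big(\min\Big\{\frac\alpha{k+1},\frac{\alpha^2}{(k+1)^2}\Big\}\Big),$$
*with absolute constants. Replan attains this bound for every $k\ge1$. The formula also holds for arbitrary windows of length at most $D$.*

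### 3.4 Other Extensions

For large $\alpha$ we can determine the constant in the exponent. The proof is in Appendix A.

**Theorem 9.** *Let $p=k+\sqrt{k^2+2k+2}$ and $\rho_k=1+1/p$.*

1. *There is an algorithm with lookahead $H=kD$ that is $8\rho_k^\alpha$-competitive for energy and $\rho_k$-competitive for maximum speed.*
2. *As $D\to\infty$ with $k$ fixed, no algorithm has ratio below $(1-o(1))\rho_k^\alpha/(9\alpha)$ for energy, or below $(1-o(1))\rho_k$ for maximum speed.*

For example, $\rho_0=1+1/\sqrt2\approx1.707$ and $\rho_1\approx1.309$.

Appendix C treats general deadlines, including inaccurate predictions. That algorithm needs to know $H$, and its error term is of first order. We leave open whether Replan is optimal for general deadlines. We also leave open the factor $O(\alpha)$ in Theorem 9 and the range $1<\alpha<2$.

## Appendix A. Online algorithms for uniform deadlines: the exact base

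We prove Theorem 9. Rescale time so that windows have length $1$. At time $\tau$, the algorithm then knows all jobs released by $\tau+k$. Write $\rho=\rho_k$. From $p^2=2kp+2k+2$ we get
$$\rho(k+1)=1+p/2. \tag{5}$$

### A.1 Upper bound

Let $W[a,b]$ be the work released in $[a,b]$, and define
$$m(\tau)=\sup\Big\{\frac{W[a,b]}{b+1-a}\ :\ a\le\tau\le b+1,\ \ a\le b\le\tau+k\Big\}.$$
Whenever work is pending, the algorithm runs the oldest job at speed $\rho\,m(\tau)$.

Every feasible schedule $y$ processes $W[a,b]$ within $[a,b+1]$, so $m\le My$. Together with (1), this gives both competitive ratios. It remains to show that all deadlines are met.

Suppose that the job released at time $r$ misses its deadline. Move the origin to the last time, at most $r$, at which all work released strictly earlier is finished. During $[0,r+1]$ the processor is then busy with jobs released in $[0,r]$. Thus $\rho\int_0^{r+1}m<W[0,r]$. We will prove the opposite inequality.

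If $r\le k$, then $m\ge W[0,r]/(r+1)$ on $[0,r+1]$, and we are done. So assume $r>k$.

**A family of intervals.** Let $x(g)=0$ for $g<0$. On $[0,\infty)$, let $x$ be the continuous solution of
$$x(0)=k,\qquad \rho\,x'(g)=x(g)-x(g-1)+1. \tag{6}$$
It is obtained by solving a linear equation on successive unit intervals. We claim that for all $g\ge0$,
$$x(g)-x(g-1)\ge k,\qquad x(g)-\int_{g-1}^gx\le\frac p2. \tag{7}$$

The first inequality holds on $[0,1)$, where $x$ is increasing. As long as it holds, $x'\ge(k+1)/\rho>k$, because $p>k$. For $g\ge1$ we have $x(g)-x(g-1)=\int_{g-1}^gx'$, so the inequality can never fail. In particular, $x$ increases to infinity.

For the second inequality, integrate (6) to get
$$\rho\,x(g)=\rho k+g+\int_{g-1}^gx.$$
Put $f(g)=x(g)+1-pg$. By (5), this identity becomes $\rho f(g)=\int_{g-1}^gf$ for $g\ge0$. Since $f>0$ on $[-1,0)$, it stays positive. Therefore
$$x(g)-\int_{g-1}^gx=\rho k+g-\frac{x(g)}p<\rho k+\frac1p=\frac p2 .$$

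**Work done before time $r-k$.** Choose $G$ with $x(G)=r$. Let $C(g)=W[0,x(g)]$ for $g\ge0$, and $C(g)=0$ for $g<0$.

By (7), the pair $(a,b)=(x(g-1),x(g))$ is admissible in the definition of $m(x(g)-k)$. Substituting $\tau=x(g)-k$ and using (6),
$$\rho\int_0^{r-k}m\ \ge\ \int_0^GW[x(g-1),x(g)]\,dg\ \ge\ \int_0^G\big(C(g)-C(g-1)\big)\,dg=\int_{G-1}^GC. \tag{8}$$

**Work done after time $r-k$.** For $g\in[G-1,G]$ define the increasing function
$$\tau(g)=r+1-\frac1\rho\int_g^G\big(r+1-x(z)\big)\,dz .$$
Then $\tau(G)=r+1$. By (7) and (5),
$$\tau(G-1)\ge r+1-(1+p/2)/\rho=r-k.$$
Also $\tau(g)\ge x(g)$, because $x$ is nondecreasing and $(G-g)/\rho\le1$.

So $(a,b)=(x(g),r)$ is admissible for $m(\tau(g))$. Since $\rho\,\tau'(g)=r+1-x(g)$,
$$\rho\int_{r-k}^{r+1}m\ \ge\ \int_{G-1}^GW[x(g),r]\,dg\ \ge\ W[0,r]-\int_{G-1}^GC. \tag{9}$$
Adding (8) and (9) gives the contradiction. ∎

### A.2 Lower bound

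**The instance.** Define
$$a(z)=1\quad(0\le z\le p),\qquad a(z)=\frac1{p+1}\int_{z-p}^za\quad(z>p).$$
By induction, $0<a(z)\le(p/(p+1))^n$ for $z>np$. The function $a$ is nonincreasing: it drops at $p$, and afterwards $(p+1)a'(z)=a(z)-a(z-p)$ stays negative.

Integrating the recursion gives $(p+1)\int_p^\infty a=p^2/2+p\int_p^\infty a$. Hence $\int_p^\infty a=p^2/2$.

Release work at rate $a(z)$ at each time $-z<0$, and release one job of size $1$ at time $0$. Put $\mu(b)=a(p-b)$ for $b<0$ and $\mu(b)=1$ for $b\ge0$. This function is nondecreasing. Let
$$Q=\int_{-\infty}^{k+1}\mu=\frac{p^2}2+k+1 .$$
By (5), the total work is $1+p+p^2/2=\rho Q$.

The prefix of the instance released by time $b$ has two properties:

- (i) Any interval of length $\ell$ contains at most $(\ell+1)\mu(b)$ of its work.
- (ii) Its total work is at most $(p+1)^2\mu(b)$.

Both are clear for $b\ge0$, so let $b=-z<0$. For (i), the worst interval ends at $b$. The integral $\int_z^{z+\ell}(a-\mu(b))$ is largest at $\ell=p$, where the recursion shows that it equals $\mu(b)$. For (ii), let $V=\int_z^\infty a$. Integrating the recursion gives $\int_{z+p}^\infty a\le pV/(p+1)$. Hence $V\le(p+1)\mu(b)+pV/(p+1)$, which is (ii).

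Now discard the work released before a time $-z_0$, and round release times up to multiples of $1/D$. This gives a finite instance of our model. By (i), its prefix up to time $b$ can be scheduled with maximum speed $(1+1/D)\mu(b)$. By (ii), this prefix has optimal energy at most $(1+1/D)^\alpha(p+1)^2\mu(b)^\alpha$.

**The bound.** Give an $R$-competitive algorithm zero predictions beyond its lookahead. Until time $\tau$, it cannot distinguish the instance from its prefix up to time $\tau+k$. By Hölder's inequality, the work it does in $[\tau-\eta,\tau]$ is at most
$$\eta\,(1+1/D)\big(R(p+1)^2/\eta\big)^{1/\alpha}\mu(\tau+k).$$
All work must be finished by time $1$. Sum over $\tau=1,1-\eta,1-2\eta,\dots$, and let $z_0\to\infty$. Since $\mu$ is nondecreasing and at most $1$,
$$\rho Q\le(1+1/D)\big(R(p+1)^2/\eta\big)^{1/\alpha}(Q+\eta).$$
Take $\eta=Q/\alpha$. We have $Q\ge p^2/2+1\ge(p+1)^2/3$ and $(1+1/\alpha)^\alpha<3$. It follows that
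$$R\ge(1+1/D)^{-\alpha}\,\frac{\rho^\alpha}{9\alpha}.$$

For the objective of maximum speed, the speed at time $\tau$ is at most $R(1+1/D)\mu(\tau+k)$. Integrating up to time $1$ gives $R\ge\rho/(1+1/D)$. ∎

## Appendix B. Impossibility results for evolving predictions

For $0\le\gamma\le1$ let $c(\gamma)=\frac12\big((1+\gamma)^\alpha+(1-\gamma)^\alpha\big)$. This function is increasing and $c''\ge\alpha^2/4$. Hence
$$c(\gamma)\ge1+\alpha^2\gamma^2/8. \tag{10}$$

Fix integers $H\ge0$ and $\ell\ge1$, and a real $0<\Delta\le D-1$. Put
$$N=H+\ell+D-1,\qquad n=N+H+\ell,$$
so that $n+D-1=2N$. Instance $w^0$ releases one unit at each time $0,\dots,n-1$. Instance $w^1$ adds $\Delta/\ell$ to each of the last $\ell$ workloads, the first of which is released at time $N+H$.

**Lemma 10.** *An algorithm that behaves identically on $w^0$ and $w^1$ during $[0,N)$ has ratio at least $c(\Delta/(4N))$ on one of them.*

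*Proof.* Let $y_j=(n+j\Delta)/(2N)\le1$ for $j\in\{0,1\}$. Constant speed $y_j$ on $[0,2N]$ is feasible for $w^j$. The release constraints hold because every workload is at least $y_j$. The deadlines hold because
$$A(i)\le2Ny_j-(n-1-i)\le y_j(i+D).$$
By convexity this schedule is optimal, with cost $2Ny_j^\alpha$.

Let $x$ be the algorithm's average speed on $[0,N)$. Its cost on $w^j$ is at least
$$Nx^\alpha+N(2y_j-x)^\alpha=c\big(|x/y_j-1|\big)\,\mathrm{OPT}.$$
For one value of $j$ we have $|x/y_j-1|\ge(y_1-y_0)/(y_1+y_0)\ge\Delta/(4N)$. ∎

*Proof of Theorem 7.* Take $H=\ell$, $\eta=48\sqrt\varepsilon/\alpha$ and $\Delta=\eta\ell$. Then $\Delta\le D/2\le D-1$. Also $2\ell\le N\le3\ell$ and $n\le5\ell$. On both instances, predict $w^0$ before time $N$ and predict correctly from time $N$ on.

By Lemma 10 and (10), the ratio on one instance is at least $c(\eta/12)\ge1+2\varepsilon$. This instance must be $w^1$, because the predictions for $w^0$ are perfect.

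On $w^1$, every nonzero error has size $\eta$ and lead time in $(\ell,5\ell)$. Each lead time occurs at most $\ell$ times. Moreover $y_1\ge1-D/(2N)\ge3/4$. Hence
$$\ell\,\eta^\alpha\sum_{\ell<h<5\ell}\omega_h\ \ge\ \varepsilon\,\mathrm{OPT}\ \ge\ \varepsilon\ell\,(3/4)^\alpha,$$
which is the claim.

For a single prediction, take $\ell=D$ and predict $w^0$. Then $\mathrm{err}=\ell\eta^\alpha$ on $w^1$, and the same computation applies. ∎

*Proof of Theorem 8.* For the lower bound take $\ell=1$ and $\Delta=D-1$. Lookahead $H$ does not separate the two instances before time $N=H+D$. So $R_\alpha(D,H)\ge c(\gamma)$ with $\gamma=1/(8(k+1))$.

If $\alpha\gamma\le2$, then (10) gives $\ln c(\gamma)\ge\alpha^2\gamma^2/12$. Otherwise,
$$\ln c(\gamma)\ge\alpha\ln(1+\gamma)-\ln2\ge\tfrac{\ln2}2\,\alpha\gamma .$$
This proves the lower bound, for uniform and hence for general deadlines.

For $k<1$, the upper bound $\ln R=O(\alpha)$ follows from BKP [5], which needs no predictions. For uniform deadlines, use Theorem 5 when $1\le k<5\alpha$, and Theorem 4 with $\varepsilon=9\alpha^2/k^2$ when $k\ge5\alpha$. For general deadlines and $k\ge1$, use Theorem 11 below. ∎

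## Appendix C. Evolving predictions for general deadlines

Jobs now have integer release times $r$ and arbitrary deadlines $d\in(r,r+D]$. Let $w_{r,d}$ be the workload with window $[r,d]$, and let $w^{\rm pred}_{r,d}(t)$ be its prediction at time $t$. For $t<0$ we use the information available at time $0$.

For each $t$, form the *error instance* with workloads $|w_{r,d}-w^{\rm pred}_{r,d}(t)|$ for $t<r\le t+H$. Let $v_t(\tau)$ be the total speed when each of its jobs runs uniformly over its window. Define
$$\mathrm{Err}_H=\frac1H\sum_t\int v_t^\alpha .$$
With lookahead $H$, this quantity is zero.

**Theorem 11.** *For every $H\ge2$ there is a deterministic algorithm with*
$$\mathrm{ALG}^{1/\alpha}\le(K\cdot\mathrm{OPT})^{1/\alpha}+3(1+2/k)\,\mathrm{Err}_H^{1/\alpha},$$
*where*
$$K=\min\Big\{(1+2/k)^{\alpha-1},\ \ 1+\frac{20\alpha^2}{k^2}(1+2/k)^{\alpha-1}\Big\}.$$

**The algorithm.** We share both the jobs and the processor among overlapping blocks. For integers $n$, let $\varphi(n)=\frac2H\sin^2(\pi n/H)$ if $0\le n\le H$, and $\varphi(n)=0$ otherwise. Let
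$$\psi(n)=\frac1Z\max_{0\le u<D}\varphi(n-u),$$
where $u$ ranges over integers and $Z$ makes $\psi$ sum to $1$. The sequence $\varphi$ is unimodal and sums to $1$. Hence $Z=1+(D-1)\max\varphi\le1+2/k$.

Block $b\in\mathbb Z$ is responsible for a fraction $\varphi(r-b)$ of each job released at time $r$. Its *weighted energy* for a speed function $x_b$ is
$$\int\frac{x_b(\tau)^\alpha}{\psi(\lfloor\tau\rfloor-b)^{\alpha-1}}\,d\tau .$$
The integral is over the times where $\psi(\lfloor\tau\rfloor-b)>0$. These times include the windows of all jobs of the block.

At time $b$, the block computes a plan of minimum weighted energy for its fractions of the predicted jobs. When a job arrives, each block follows its plan for that job, scaled down if the job is smaller than predicted. If the job is larger, the block runs its fraction of the excess uniformly over the job's window. The processor runs at the sum of the blocks' speeds. Since $\sum_b\varphi(r-b)=1$, every job is completed.

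*Proof of Theorem 11.* For a family $x=(x_b)$, let $\|x\|^\alpha$ be the sum of the weighted energies. Then $\|\cdot\|$ is a norm. Since $\psi$ sums to $1$, Jensen's inequality shows that the speed $\sum_bx_b$ has energy at most $\|x\|^\alpha$.

Let $y=\sum_jy_j$ be an optimal schedule, where $y_j$ is the speed of job $j$. Put $\bar y_b=\sum_j\varphi(r_j-b)y_j$. Let $q_b$ be the speed that runs block $b$'s fractions of the error instance of time $b$ uniformly over their windows.

The speed $\bar y_b+q_b$ suffices for the predicted jobs of block $b$. So the family of plans has norm at most $\|\bar y\|+\|q\|$. Adding the excess work gives
$$\mathrm{ALG}^{1/\alpha}\le\|\bar y\|+2\|q\|.$$

*The error term.* We have $q_b(\tau)\le Z\psi(\lfloor\tau\rfloor-b)\,v_b(\tau)$ and $Z\psi\le2/H$. Hence $\|q\|^\alpha\le2Z^{\alpha-1}\mathrm{Err}_H$, which gives the stated error term.

*The main term.* Jensen's inequality with weights $y_j(\tau)/y(\tau)$ gives
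$$\|\bar y\|^\alpha\le\mathrm{OPT}\cdot\max_{0\le u<D}K_u,\qquad K_u=\sum_n\psi(n)\,\pi_u(n)^\alpha,\qquad \pi_u(n)=\frac{\varphi(n-u)}{\psi(n)} .$$
The ratio $\pi_u$ is at most $Z$ and has mean $1$ under $\psi$. This already gives $K_u\le Z^{\alpha-1}$.

For the second bound, use (4) and the fact that the mean minimizes squared deviation:
$$K_u-1=\sum_n\psi\,B(\pi_u,1)\le\frac{\alpha^2}2Z^{\alpha-2}\sum_n\psi\,(\pi_u-Z)^2 .$$
Put $f=\sqrt\varphi$ and $g(n)=\max_{0\le u<D}f(n-u)$, so that $g^2=Z\psi$. Then
$$\sum_n\psi\,(\pi_u-Z)^2=Z\sum_n\frac{\big(g(n)^2-f(n-u)^2\big)^2}{g(n)^2}\le4Z\sum_n\big(g(n)-f(n-u)\big)^2 .$$
The difference $g(n)-f(n-u)$ is at most the sum of the absolute increments of $f$ on $\{n-D+1,\dots,n\}$. By Cauchy–Schwarz, the last sum is at most
$$D^2\sum_n\big(f(n)-f(n-1)\big)^2\le D^2\int_0^H\frac{2\pi^2}{H^3}\cos^2\frac{\pi z}H\,dz=\frac{\pi^2}{k^2}.$$
Thus $K_u\le1+2\pi^2\alpha^2Z^{\alpha-1}/k^2$. Since $2\pi^2<20$, we conclude that $K_u\le K$. ∎
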